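# The Cost of Compressing Decoys: Under LWE, Succinct Universal Honey Encryption Is Equivalent to Nontrivial Obfuscation

Claude

*Autonomous unpublished manuscript*

## Abstract

Honey encryption protects a message against exhaustive key search by making wrong keys decrypt to plausible decoys. The shuffle cipher does this optimally for every efficiently samplable distribution of high min-entropy, but it stores one candidate message per key. We determine what it takes to do better.

Consider a plain-model cipher that receives a circuit sampling $\ell$-bit messages and uses a uniform key from a set of polynomial size $n$. Let $L$ be its ciphertext length, and let $\varepsilon$ bound the probability that an efficient attacker recovers the message. The shuffle cipher has $L\varepsilon=\ell$. Call a cipher *compressing* if $L\varepsilon$ is at most $n^{-\delta}$ times a fixed polynomial in the security parameter and sampler size, for some constant $\delta>0$.

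Assuming learning with errors (LWE) with subexponential modulus-to-noise ratio, we prove that a compressing cipher for all high-min-entropy samplers exists if and only if exponentially efficient indistinguishability obfuscation (XiO) exists. For ciphers with $\varepsilon=1/n$, perfectly correct public-key encryption suffices in place of LWE. If both LWE and the cipher are subexponentially secure, any compressing cipher yields full indistinguishability obfuscation. It then also yields an optimal cipher whose cost is polylogarithmic in $n$.

We also prove, without assumptions, that the shuffle cipher has asymptotically optimal $L\varepsilon$ among query-efficient ciphers that use the sampler as a black box.

## 1 Introduction

When an attacker can try every key, a ciphertext amounts to a list of candidate plaintexts, and secrecy depends on how many of them are convincing. We ask whether a long list of convincing candidates can have a short description. Three objects frame the question.

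**Shuffle ciphers.** Su, Cheng and Wang [SCW26] show that every perfectly correct cipher with $n$ equally likely keys can be replaced by a shuffled list of $n$ candidates without increasing message leakage. The key becomes the position of the genuine message. With independently sampled decoys, the cipher needs only the ability to sample messages. Its length, however, is exponential in the bit length of the key.

**Distribution-transforming encoders.** Honey encryption [JR14, JRT16] obtains short ciphertexts by first encoding the message as a nearly uniform string. Such an encoder is available when, for example, the cumulative distribution function is efficiently computable. For a general generative model, the evident encoder would have to invert the sampler.

**Obfuscation.** The truth table of a circuit reveals nothing about its implementation. XiO [LPST16] asks for a representation polynomially shorter than the truth table that still makes equivalent circuits indistinguishable. With LWE and subexponential security, it implies indistinguishability obfuscation (iO) for all circuits.

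We show that the list of decoys plays the role of the truth table. Under LWE, one can be compressed exactly when the other can.

### 1.1 Universal Ciphers and the Cost of a Decoy

Let $\lambda$ be the security parameter. A *sampler* is a circuit $S$ with $\ell$ output bits and description length $|S|$. We write $M\leftarrow S$ for its output on uniform coins. It is *admissible* if $M$ has min-entropy at least $\lambda$. Attackers are non-uniform randomized circuits, and $\log$ is binary.

**Definition 1.1 (Universal cipher).** A universal cipher consists of a randomized algorithm $\mathsf{Enc}$ and a deterministic algorithm $\mathsf{Dec}$. Both receive $(1^\lambda,1^n,S)$ and run in polynomial time. Ciphertexts have $L$ bits, and $\mathsf{Dec}_k(\mathsf{Enc}_k(m))=m$ for all $k\in[n]$ and all $m$ in the support of $S$.

The cipher has *recovery bound* $\varepsilon\in[1/n,1]$ if, for all polynomially bounded $n$, polynomial-size admissible $S$, and polynomial-size $\mathcal A$,

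$$\Pr[\mathcal A(\mathsf{Enc}_K(M))=M]\le\varepsilon+\mathrm{negl}(\lambda).$$

Here $M\leftarrow S$, and $K$ is independent and uniform on $[n]$. Both $L$ and $\varepsilon$ are efficiently computable functions of $(\lambda,n,|S|)$.

Since $n$ is polynomial, the attacker can enumerate the keys. We distinguish two properties.

1. **Optimal.** The recovery bound is $\varepsilon=1/n$, which is attained by guessing the key.
2. **Compressing.** For some constants $\delta\in(0,1)$ and $a\ge1$,
$$L\varepsilon\le n^{-\delta}(\lambda+|S|)^a.\tag{1}$$

**Interpretation.** The attacker faces $1/\varepsilon$ effective candidates, so $L\varepsilon$ is the number of bits spent on each. The shuffle cipher puts $M$ in position $K$ and independent samples elsewhere. It is optimal even against unbounded attackers, and $L\varepsilon=\ell$. Condition (1) permits any polynomial improvement on this trade-off. For instance, it allows $\varepsilon=n^{-0.02}$ with $L=n^{0.01}\,\mathrm{poly}(\lambda,|S|)$, where almost all keys may decrypt to garbage.

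### 1.2 Main Results

#### 1.2.1 Equivalence with Obfuscation

Throughout, LWE has subexponential modulus-to-noise ratio and public-key encryption is perfectly correct. Assuming LWE, we prove (Theorem 5.2) that

$$\text{a compressing universal cipher exists}\iff\text{XiO exists}.$$

For optimal compressing ciphers, the equivalence needs only public-key encryption. The forward implications assume nothing about the structure of the cipher, and they use only security against recovery of the entire message. In particular, they apply to information-theoretically secure ciphers.

**A gap between no compression and full compression.** Suppose that LWE and a compressing universal cipher are subexponentially secure. Then iO exists, and so does an optimal universal cipher running in time $\mathrm{poly}(\lambda,|S|,\log n)$ (Corollary 5.1).

**General-purpose encoders.** Assuming public-key encryption, efficient distribution-transforming encoders for all samplers imply XiO. This holds even if the encoders use a setup string and are only computationally secure (Corollary 5.2).

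#### 1.2.2 Information-Theoretic Limits

For ciphers with only oracle access to the sampler, we prove $L\varepsilon\ge(1-o(1))\ell$ against unbounded attackers (Theorem 3.1). The hard sampler is a random function with $s=o(\ell)$ input bits, and the cipher may make $o(2^s/n)$ queries. Thus the shuffle cipher has the optimal leading constant.

Perfect secrecy is possible once the keys are as numerous as the messages [SCW26]. We show that attaining it efficiently for all samplers, with a key as long as the sampler's seed, would let a statistical zero-knowledge oracle break all length-tripling pseudorandom generators. This remains true if logarithmic leakage is allowed (Proposition 3.1).

**Scope.** The equivalence concerns plain-model ciphers for arbitrary samplers. It does not obstruct honey encryption for particular structured distributions. Nor is it an impossibility theorem, since iO follows from well-studied assumptions [JLS21].

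### 1.3 Technical Overview

**A decoy acts as a trusted dealer.** Let the sampler output a garbled circuit that prints one block of a truth table, together with the garbling coins encrypted to the obfuscator. A compressed ciphertext delivers $n$ such samples at almost no cost in length. The obfuscator decrypts their coins and publishes only the short input labels.

To prove that a block is hidden, we move the genuine message to the position used by that block. The genuine message is an honest sample with secret coins, so ordinary garbling security applies. Optimal recovery security makes this move undetectable.

**A substitute for the posterior.** When $\varepsilon\gg1/n$, the move is easily detected. A second-moment inequality survives: for efficient tests, the genuine position behaves as though its likelihood ratio to a uniform position had second moment at most $2n\varepsilon$. A martingale argument then shows that $O(\lambda n\varepsilon)$ independent positions can stand in for one genuine sample.

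**Adding unreliable decoys.** We cannot afford separate labels for that many samples. We therefore use LWE samples, which can be added together and opened with one short hint. Zero-knowledge proofs let the evaluator discard garbage. One-time signatures stop the cipher from producing decoys by rerandomizing the genuine sample. All the ciphertexts together occupy $O(\lambda n\cdot L\varepsilon)$ bits, which explains why $L\varepsilon$ is the decisive quantity.

### 1.4 Related Work

**Encryption with few keys.** The works [JR14, JRT16, CSL+26, SCW26] study the secrecy attainable for a given message distribution. We adopt the list view of a ciphertext from [SCW26] and study the cost of representing the list.

**Encoders and samplers from obfuscation.** Agrikola et al. [ACI+20] relate pseudorandom encodings to invertible sampling [IKOS10]. Building on [DKR15], they obtain such encodings with setup from iO and apply them to honey encryption. Hofheinz et al. [HJK+16] construct universal samplers from iO. The direction from obfuscation to ciphers is therefore essentially known. Our proof of it is the puncturing argument of [SW14, HJK+16].

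**Obfuscation from oblivious sampling.** The closest earlier result is due to Wee and Wichs [WW21], who build on [BDGM20]; see also [DQV+21]. They derive obfuscation from LWE and an oblivious LWE sampler with a simulation-based guarantee. The idea of masking a homomorphic ciphertext with an obliviously generated LWE sample and opening it with a short hint comes from this line of work.

Our hypothesis supplies no simulator. It bounds only a search probability, by an inverse polynomial, and almost all the samples may be malformed or exposed. Our contributions are the reduction from this hypothesis across the whole range (1), and a reduction without lattices for optimal ciphers.

**Amplification.** Lemma 2.2 is related in spirit to the amplification of indistinguishability through combiners [MT09]. Here the components share secret parameters, and a single component may be distinguishable from its ideal version with advantage close to one.

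### 1.5 Paper Organization

Section 2 compares genuine and decoy positions. Section 3 gives the information-theoretic limits. Section 4 constructs obfuscation from ciphers, and Section 5 gives the converse and its consequences. Appendix A states the standard tools. Appendices B–E contain the proofs.

## 2 Genuine and Decoy Positions

Fix a universal cipher with recovery bound $\varepsilon$. The *list* of a ciphertext $c$ is $(\mathsf{Dec}_1(c),\dots,\mathsf{Dec}_n(c))$. For $C=\mathsf{Enc}_K(M)$, let $K^*$ be the first position at which $M$ occurs in the list. Some later hybrids encrypt a string outside the support of $S$; there we put $K^*=K$ if it does not occur.

With $J$ independent and uniform on $[n]$, define

$$\nu=\mathrm{Law}(C,K^*),\qquad\mu=\mathrm{Law}(C,J).$$

Both laws are efficiently samplable given $S$.

**Lemma 2.1 (Computational second-moment bound).** *Fix polynomial bounds on $n$, on $|S|$, and on circuit size. For all large $\lambda$, every admissible $S$ and every randomized circuit $T$ with numerical output within these bounds satisfy*

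$$(\mathbb E_\nu|T|)^2\le2n\varepsilon\;\mathbb E_\mu T^2.\tag{2}$$

*If the cipher is optimal, then $\nu$ and $\mu$ are computationally indistinguishable, uniformly over such $S$.*

The next lemma turns (2) into a negligible bound. In the application, $F$ is the signed success of a distinguisher, and $z$ contains public parameters and a secret key.

**Lemma 2.2 (Many decoys replace one genuine sample).** *Let $n$ be polynomially bounded. Let $z$ be an efficiently samplable string specifying an admissible sampler of fixed polynomial size, with associated laws $\mu_z,\nu_z$. Put $r=\lceil8\lambda n\varepsilon\rceil$, and let $F$ be a polynomial-size randomized circuit with values in $[-1,1]$.*

*Given $z$, draw independently $x_1,\dots,x_r,x'_1,\dots,x'_r\sim\mu_z$ and $y\sim\nu_z$. Using independent coins in the two factors, set*

$$\rho_i=\mathbb E\big[F(z,x_{<i},y,x_{>i})\,F(z,x_{<i},x'_{\ge i})\big].\tag{3}$$

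*If $\max_i|\rho_i|$ is negligible, then so is $|\mathbb E F(z,x_1,\dots,x_r)|$.*

To see why, reveal the $x_i$ one at a time. A genuine sample would erase the conditional bias of $F$. By (2), a decoy must then make that bias fluctuate, and its second moment grows by a factor $1+\Omega(1/(n\varepsilon))$. A bounded quantity cannot sustain this growth for $r$ steps.

## 3 Information-Theoretic Limits on Compression

We first consider ciphers that can run the sampler but cannot read its code.

**Theorem 3.1 (Black-box optimality of shuffling).** *Let $\mathcal O:\{0,1\}^s\to\{0,1\}^\ell$ be a uniformly random function, where $\ell>s+\log n$. Let $M$ be its value at a uniform point. Consider a perfectly correct cipher with $n$ keys and $L$-bit ciphertexts, whose algorithms each make at most $t$ queries to $\mathcal O$. An unbounded attacker with access to $\mathcal O$ recovers $M$ with probability at least*

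$$\Big(1-\frac{2(n+1)t+1}{2^s}\Big)\frac{\ell-s-\log n}{L+s}.$$

The attacker discards every candidate that decryption obtained from the oracle. Each remaining plausible candidate must be paid for in ciphertext bits, by a counting argument in the style of [GT00].

If $s=o(\ell)$ and $n(t+1)=o(2^s)$, the theorem gives $L\varepsilon\ge(1-o(1))\ell$. The shuffle cipher matches this when also $n^2=o(2^s)$. An additional independent ideal cipher or random oracle does not help, because the proof applies to every fixing of it.

Even with the sampler's code, efficient information-theoretic secrecy faces an obstacle.

**Proposition 3.1 (Efficient near-perfect secrecy).** *Suppose that a perfectly correct cipher, given any sampler $S$ with $s$ input bits, uses $2^s$ keys, runs in time $\mathrm{poly}(|S|)$, and has $I(M;C)\le a\ln|S|$ nats for a constant $a$. Then every polynomial-time generator from $s$ to $3s$ bits can be distinguished from uniform in polynomial time with one query to the Statistical Difference problem. The advantage is at least $1/2-2^{-s}$ for large $s$.*

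## 4 From Compressed Decoys to Obfuscation

By Lemma A.1, it suffices to obfuscate circuits described by strings $f\in\{0,1\}^\lambda$, with truth tables of length $N=\lambda^w$, using $O(N/\lambda)$ bits. We may choose the constant $w$ and allow negligible correctness error. Both constructions cut the table into $n$ blocks. Positions in a list are taken modulo $n$.

### 4.1 Optimal Ciphers

**Theorem 4.1 (Obfuscation from optimal ciphers).** *If public-key encryption and an optimal compressing universal cipher exist, then XiO exists.*

**Construction (Garbled decoys).** Let $B=\lambda^3$. Let $\Psi(f,b)$ output the $b$-th block of $B$ bits in the table of $f$, where $b$ is written with $\lambda$ bits. Use a public-key scheme that is secure against one parallel batch of decryption queries.

For a public key $pk$, the sampler $S$ draws garbling coins $\omega$ of length at least $\lambda$. It outputs

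$$(\widehat\Psi,ct),$$

where $\widehat\Psi$ is the garbling of $\Psi$ with coins $\omega$, and $ct$ encrypts $\omega$. The size of $S$ does not depend on $n$. Choose a constant power $n$ of $\lambda$ with $n^\delta\ge(\lambda+|S|)^a$, and put $N=nB$.

The obfuscator proceeds as follows.

1. Generate $(pk,sk)$, a ciphertext $c$ of a fresh sample under a uniform key, and a uniform offset $o\in[n]$.
2. Call an entry *valid* if its second component decrypts to coins that produce its first component. Abort unless all entries in the list of $c$ are valid and distinct.
3. For each $b\in[n]$, use the coins in position $b+o$ to compute the input labels for $(f,b)$.
4. Output $S$, $c$, $o$ and these labels.

The evaluator expands the list and evaluates each garbled circuit.

### 4.2 Arbitrary Length–Secrecy Trade-offs

We now allow the whole range (1).

**Theorem 4.2 (Obfuscation from any compression).** *If LWE holds and a compressing universal cipher exists, then XiO exists.*

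Fix an absolute integer $u\ge1$ such that each map $f\mapsto f(t)$, with $t$ of at most $\lambda$ bits, has an efficiently constructible NAND circuit of size at most $\lambda^u$. Set

$$\kappa=\lambda^{u+2},\qquad q=2^\kappa,\qquad\Gamma=2^{\kappa-\lambda},\qquad B=\lambda d\kappa,\qquad Q=\lambda^2B\kappa^2.$$

Here $d$ is an LWE dimension for modulus $q$, taken to be a constant power of $\lambda$.

**Construction (Certified LWE decoys).** Let $z=(A,pk,sk,crs)$. The matrix $A\in\mathbb Z_q^{B\times d}$ is uniform, $(pk,sk)$ are keys for labelled CCA-secure encryption, and $crs$ is the reference string of a non-interactive zero-knowledge proof system.

The sampler $S$ contains $(A,pk,crs)$ and outputs

$$m=(vk,W,ct,\pi,\sigma)$$

in fields of fixed length, generated as follows:

- $vk$ is a fresh one-time verification key.
- $W=AX+Z$, where $X\in\mathbb Z_q^{d\times Q}$ and $Z\in\{-\Gamma,\dots,\Gamma\}^{B\times Q}$ are uniform.
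- $ct$ encrypts $X$ with label $vk$.
- $\pi$ proves that $ct$ encrypts, with label $vk$, some $X$ satisfying $\|W-AX\|_\infty\le\Gamma$.
- $\sigma$ is a signature on $(W,ct,\pi)$ under $vk$.

The noise $Z$ makes $S$ admissible for every $z$. Its size does not depend on $n$. Choose a constant power $n$ of $\lambda$ such that

$$n^\delta\ge9\lambda(\lambda+|S|)^a.\tag{4}$$

Put $r=\lceil8\lambda n\varepsilon\rceil$ and $N=nBQ$. Write the blocks of the truth table as $Y_1,\dots,Y_n\in\{0,1\}^{B\times Q}$.

An entry *verifies* if its proof and signature are accepted. A position is *usable* if its entry verifies and no earlier verifying entry in the same list has the same $vk$. Anyone can check usability.

The obfuscator proceeds as follows.

1. Generate $z$. Independently for each $i\in[r]$, generate a ciphertext $c_i$ of a fresh sample under a uniform key, and a uniform offset $o_i$.
2. If position $b+o_i$ of $c_i$ is usable, let $W_{i,b}$ be its matrix. Let $X_{i,b}$ be the decryption of its $ct$, or zero if decryption fails. At unusable positions, set both matrices to zero.
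3. For each $b$, encrypt $f$ under $A$ with fresh randomness, as in Lemma A.2, obtaining $U_b$. That lemma gives
$$V_b=AR_b+E_b+\tfrac q2Y_b,\tag{5}$$
where $V_b$ is computable from $U_b$, the obfuscator knows $R_b$, and $E_b$ is small. Set
$$H_b=R_b+\sum_{i=1}^rX_{i,b}.$$
4. Output $S$, all $(c_i,o_i)$, and all $(U_b,H_b)$.

The evaluator computes

$$V_b+\sum_{i=1}^rW_{i,b}-AH_b\tag{6}$$

and rounds each entry to the nearer of $0$ and $q/2$. The length of $H_b$ does not depend on the number of decoys added.

**Remark 4.1.** The proof uses the cipher only on this one family of samplers. Under LWE, compressing decoys for this family therefore suffices to compress them for every admissible sampler, by Theorem 5.1.

## 5 The Equivalence and Its Consequences

For the converse, we obfuscate a shuffle cipher whose decoys are generated pseudorandomly.

**Theorem 5.1 (Ciphers from obfuscation).** *If one-way functions and XiO exist, then an optimal compressing universal cipher exists. With iO in place of XiO, its algorithms run in time $\mathrm{poly}(\lambda,|S|,\log n)$ when $n$ is given in binary.*

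**Theorem 5.2 (Main equivalence).** *Under LWE, the following are equivalent:*

1. *A compressing universal cipher exists.*
2. *An optimal compressing universal cipher exists.*
3. *XiO exists.*

*Statements 2 and 3 are equivalent assuming only public-key encryption.*

*Proof.* Each assumption implies one-way functions, so Theorem 5.1 gives $3\Rightarrow2$. The implication $2\Rightarrow1$ is immediate. Theorem 4.2 gives $1\Rightarrow3$ under LWE, and Theorem 4.1 gives $2\Rightarrow3$ under public-key encryption. ∎

By *subexponential security* we mean that, for some $\alpha>0$, attackers may have size $2^{\lambda^\alpha}$ and the negligible terms are at most $2^{-\lambda^\alpha}$ for large $\lambda$. The number of keys remains polynomial.

**Corollary 5.1 (From slight to full compression).** *If LWE and some compressing universal cipher are subexponentially secure, then iO for all polynomial-size circuits exists. Consequently, an optimal universal cipher with running time $\mathrm{poly}(\lambda,|S|,\log n)$ exists.*

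A *universal encoder* consists of polynomial-time algorithms for setup, randomized encoding and deterministic decoding. Setup maps $(1^\lambda,S)$ to a public string $pp$ used by the other two. For an independent $M\leftarrow S$, decoding recovers $M$ with overwhelming probability, and $(pp,\mathsf{encode}(M))$ is computationally indistinguishable from $pp$ paired with a uniform string.

**Corollary 5.2 (Encoders imply obfuscation).** *If public-key encryption and a universal encoder exist, then XiO exists.*

## 6 Conclusion

The shuffle cipher pays one message length for each effective candidate. For arbitrary samplers, query-efficient black-box ciphers cannot asymptotically pay less. Under LWE, any polynomial saving obtained from the sampler's code is equivalent to XiO.

Two questions remain. We do not know whether public-key encryption suffices over the whole range (1). We also do not know whether a compressing universal cipher can be secure against unbounded attackers. Such a cipher would imply XiO under LWE, but our converse gives only computational security.

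## A Background

### A.1 Obfuscation

An XiO scheme maps a circuit $f:[N]\to\{0,1\}$ to a string from which an evaluator recovers its truth table. Both algorithms run in time $\mathrm{poly}(\lambda,|f|,N)$. For some constant $\gamma>0$, the string has length at most $N^{1-\gamma}\mathrm{poly}(\lambda,|f|)$. For polynomially bounded $N$ and $|f|$, equal-size circuits with the same table have computationally indistinguishable obfuscations. In iO, the obfuscator outputs an equivalent circuit in time $\mathrm{poly}(\lambda,|f|)$, and $N$ is unrestricted.

Subexponentially secure XiO and subexponentially secure LWE imply iO for all polynomial-size circuits [LPST16]. That paper presents the XiO output as a circuit. Its proof uses the output as a functional-encryption ciphertext, which decryption expands into the full table. It therefore needs only the length bound and polynomial-time expansion stated here.

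**Lemma A.1 (Padding).** *Fix an integer $w\ge2$. Suppose that circuits with $\lambda$-bit descriptions and $N=\lambda^w$ can be obfuscated in polynomial time, with length $O(N/\lambda)$, negligible probability of an incorrect table, and the indistinguishability above. Then XiO exists.*

*Proof.* The obfuscator first checks the entire table, and outputs $f$ itself if there is an error. This gives perfect correctness with negligible loss of security.

For general parameters $(\lambda_0,f,N_0)$, include $N_0$ in the description of $f$ and take $\lambda=\max\{\lambda_0,|f|,\lceil N_0^{1/w}\rceil\}$. Pad the description, and extend the table by zeros. The output length is $O(\lambda^{w-1})\le N_0^{1-1/w}\mathrm{poly}(\lambda_0,|f|)$. Security is inherited because $\lambda\ge\lambda_0$. ∎

### A.2 Standard Primitives

One-way functions give the following three primitives.

- **Garbled circuits** with $\lambda$-bit input labels. For an input fixed in advance, the garbled circuit and that input's labels can be simulated from the circuit and its output [LP09].
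- **Strong one-time signatures.** After seeing one signed message, an efficient attacker cannot produce a different valid message–signature pair.
- **Puncturable pseudorandom functions.** A key punctured at $k$ evaluates the function elsewhere and leaves its value at $k$ pseudorandom; see [SW14].

Public-key encryption implies non-malleable encryption [PSV06, CDMW08]. We use its indistinguishability form [BS99]: the challenge remains secure when the attacker, after seeing it, obtains the decryptions of one polynomial-size batch of other ciphertexts.

We assume decisional LWE [Reg09] with subexponential modulus-to-noise ratio. In particular, for every polynomial $\kappa$ and $q=2^\kappa$, there are a polynomial dimension $d$ and an efficiently samplable noise law $\chi$, bounded by $2^\lambda$, for which $(A,Ax+e)$ is pseudorandom with any polynomial number of rows. Here $A$ and $x$ are uniform, and $e$ has independent entries from $\chi$.

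LWE gives adaptively sound non-interactive zero-knowledge proofs for NP [PS19]. It also gives perfectly correct CCA-secure encryption, through [Sah99]. We use the labelled version, obtained by encrypting a label with the plaintext and checking it at decryption. Security then permits all decryption queries with labels other than the challenge label.

### A.3 Homomorphic Encryption with Short Openings

We use a dual form of [GSW13], as in [WW21]. Let $G=I_B\otimes(1,2,\dots,2^{\kappa-1})$. Let $G^{-1}$ denote binary decomposition, so that $G\,G^{-1}(U)=U$. Encrypt $f\in\{0,1\}^\lambda$ under $A\in\mathbb Z_q^{B\times d}$ as

$$U=(U^{(t)})_{t\le\lambda},\qquad U^{(t)}=AR^{(t)}+E^{(t)}+f_tG,$$

where $R^{(t)}\in\mathbb Z_q^{d\times B\kappa}$ is uniform and $E^{(t)}$ has independent entries from $\chi$. The ciphertext has $\lambda B^2\kappa^2$ bits. By LWE, it is pseudorandom given $A$.

**Lemma A.2 (Evaluation).** *Suppose that each entry of $Y\in\{0,1\}^{B\times Q}$ is computed from $f$ by a public NAND circuit of size at most $D$. One can efficiently compute $V$ from $U$, and $R\in\mathbb Z_q^{d\times Q}$ from $U$, $f$ and the encryption coins, such that*

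$$V=AR+E+\tfrac q2Y,\qquad\|E\|_\infty\le2^\lambda B(B\kappa+1)^D.$$

*Proof.* Suppose $U_j=AR_j+E_j+y_jG$ for $j=1,2$, and put $P=G^{-1}(U_2)$. Then

$$G-U_1P=A(-R_1P-y_1R_2)+(-E_1P-y_1E_2)+(1-y_1y_2)G.$$

This evaluates a NAND gate and multiplies the noise bound by at most $B\kappa+1$. Evaluate every entry $Y_{j,t}$ in this way. Column $j\kappa$ of $G$ is $q/2$ times the $j$-th unit vector. Define column $t$ of $V$ by summing, over $j\in[B]$, column $j\kappa$ of the ciphertext for $Y_{j,t}$. The same sums define $R$ and $E$. ∎

## B Missing Proofs in Section 2

### B.1 Proof of Lemma 2.1

*Proof.* For fixed polynomial size bounds, the negligible term in Definition 1.1 is uniform over samplers and attackers. Indeed, choosing the worst pair for each $\lambda$ gives a legitimate non-uniform family.

Given $c$, compute $t_j=T(c,j)$ for all $j$, and let $\Sigma=\sum_jt_j^2$. Output $\mathsf{Dec}_j(c)$ with probability $t_j^2/\Sigma$, up to sampling error $2^{-\lambda}$. Output anything if $\Sigma=0$. Choosing $K^*$ recovers $M$. With the convention $0/0=0$, for large $\lambda$,

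$$\mathbb E[t_{K^*}^2/\Sigma]\le\varepsilon+\mathrm{negl}(\lambda)\le2\varepsilon.$$

Since $\mathbb E\Sigma=n\,\mathbb E_\mu T^2$, Cauchy–Schwarz gives

$$(\mathbb E|t_{K^*}|)^2\le\mathbb E[t_{K^*}^2/\Sigma]\;\mathbb E\Sigma\le2n\varepsilon\,\mathbb E_\mu T^2.$$

For the last assertion, let $T$ be Boolean with $\mathbb E_\nu T-\mathbb E_\mu T=\beta\ge0$. Put $\bar t=\frac1n\sum_jt_j$, and choose position $j$ with probability $(1+t_j-\bar t)/n$. These numbers are nonnegative and sum to one. Position $K^*$ is chosen with probability $(1+\beta)/n$. Optimality and the polynomial bound on $n$ make $\beta$ negligible. ∎

### B.2 Proof of Lemma 2.2

*Proof.* Suppose that $|\mathbb EF|\ge\beta$ for an inverse polynomial $\beta$ and infinitely many $\lambda$. Consider a large such $\lambda$. Put $\Lambda=2n\varepsilon$ and

$$g_i=\mathbb E[F(z,x_1,\dots,x_r)\mid z,x_1,\dots,x_i],\qquad\Phi_i=\mathbb Eg_i^2.$$

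The $g_i$ form a bounded martingale. Writing $\Delta_i=g_i-g_{i-1}$, we have

$$\beta^2\le\Phi_0\le\dots\le\Phi_r\le1,\qquad\mathbb E\Delta_i^2=\Phi_i-\Phi_{i-1}.$$

Some $i$ satisfies

$$\Phi_i-\Phi_{i-1}\le\Phi_{i-1}/(4\Lambda).\tag{7}$$

Otherwise, $r\ge4\Lambda\lambda$ would give $\Phi_r\ge\beta^2(1+1/(4\Lambda))^r\ge\beta^22^\lambda>1$.

Fix this $i$ and a history $h=(z,x_{<i})$. The function $\Delta_i(h,\cdot)$ is defined on the support of $\mu_z$, which contains that of $\nu_z$. Let $\tau=\beta^2/(8\sqrt\Lambda)$. Estimate each of $g_i(h,x)$ and $g_{i-1}(h)$ by averaging $O(\tau^{-2})$ independent runs of $F$. This gives a polynomial-size circuit $T$, with $h$ hardwired, that estimates $\Delta_i(h,x)$ with root-mean-square error at most $\tau$ for every $x$.

Lemma 2.1 applies uniformly in $h$. Together with the triangle inequality, it yields

$$\mathbb E_{y\sim\nu_z}|\Delta_i(h,y)|\le\sqrt\Lambda\,\big(\mathbb E_{x\sim\mu_z}\Delta_i(h,x)^2\big)^{1/2}+2\sqrt\Lambda\,\tau.\tag{8}$$

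Conditional on $(h,y)$, the two factors in (3) are independent, with means $g_i(h,y)$ and $g_{i-1}(h)$. Use (8), then Cauchy–Schwarz over $h$, and then (7):

$$\begin{aligned}\rho_i&=\Phi_{i-1}+\mathbb E[g_{i-1}(h)\Delta_i(h,y)]\\&\ge\Phi_{i-1}-\sqrt{\Lambda\,\Phi_{i-1}(\Phi_i-\Phi_{i-1})}-2\sqrt\Lambda\,\tau\\&\ge\Phi_{i-1}/2-\beta^2/4\\&\ge\beta^2/4.\end{aligned}$$

This contradicts the hypothesis. ∎

## C Missing Proofs in Section 3

### C.1 Proof of Theorem 3.1

*Proof.* For a string $c$, run all $n$ decryptions. Let $\mathcal N(c)$ be the set of outputs that lie in the image of $\mathcal O$ but were not returned by any oracle query during these runs. Put $g=\ell-s-\log n$.

Fix $c$ and condition on the queries and answers. The outputs are now fixed, while unqueried oracle values remain independent and uniform. Any $j$ specified distinct strings that were not answers all lie in the image with probability at most $2^{(s-\ell)j}$. Hence

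$$\Pr[|\mathcal N(c)|\ge j]\le n^j2^{(s-\ell)j}=2^{-gj}.$$

Take $j=\lceil(L+s)/g\rceil$ and sum over $c$. Except with probability $2^{-s}$, every $c$ has $|\mathcal N(c)|\le(L+s)/g$.

Now encrypt $M$ and decrypt under all keys. This takes at most $(n+1)t$ queries. We may form $\mathcal O$ by choosing an independent uniform function $\mathcal O'$, point $x$ and string $M$, and resetting the value at $x$ to $M$.

Run the procedure with $\mathcal O'$. It queries $x$ with probability at most $(n+1)t2^{-s}$, and it receives the answer $M$ with probability at most $(n+1)t2^{-\ell}$. If neither occurs, the run with $\mathcal O$ is identical and never receives $M$. Correctness then gives $M\in\mathcal N(C)$.

The attacker outputs a uniform element of $\mathcal N(C)$. Outside an event of probability $(2(n+1)t+1)2^{-s}$, it succeeds with probability at least $g/(L+s)$. ∎

### C.2 Proof of Proposition 3.1

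*Proof.* Statistical Difference asks whether two given samplers have total variation distance at most $1/3$ or at least $2/3$. Given samplers at distance $\Delta$, one can construct samplers at distance exactly $\Delta^t$ in time polynomial in their size and $t$ [SV03].

Let $S$ be the generator. For $y\in\{0,1\}^{3s}$, let $P_y$ be the law of $\mathsf{Enc}_K(y)$, with the ciphertext replaced by $\bot$ if it does not decrypt to $y$ under $K$. Let $P=\mathbb E_{M\leftarrow S}P_M$. Both laws are efficiently samplable, and $P(\bot)=0$.

We have $I(M;C)=\mathbb E\,D_{\mathrm{KL}}(P_M\|P)$. By Markov's inequality, the divergence is at most $2a\ln|S|$ with probability at least $1/2$. The inequality $1-D_{\mathrm{TV}}\ge\frac12e^{-D_{\mathrm{KL}}}$ [BH79] then gives

$$D_{\mathrm{TV}}(P_M,P)\le1-\eta,\qquad\eta=\tfrac12|S|^{-2a}.$$

Consider the event that a ciphertext is $\bot$ or has $y$ in its list. It has probability one under $P_y$. For uniform $y$, its expected probability under $P$ is at most $2^{-2s}$. Thus $D_{\mathrm{TV}}(P_y,P)\ge1-2^{-s}$ for all but a $2^{-s}$ fraction of $y$.

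Raise the distance to the power $\lceil2/\eta\rceil$. For large $s$, it is below $1/3$ in the first case and above $2/3$ in the second. One oracle query gives the stated advantage. ∎

## D Missing Proofs in Section 4

### D.1 Proof of Theorem 4.1

*Proof.* The sampler is admissible because $ct$ determines $\omega$.

**Length.** By (1) and optimality, $L\le n^{1-\delta}(\lambda+|S|)^a\le n$. Also $|S|\le n$. The labels take $2\lambda^2$ bits per block, so the total is $O(n\lambda^2)=O(N/\lambda)$.

**Correctness.** Given $sk$, one can test whether entry $j$ is valid and has no earlier copy. This test always accepts under $\nu$. By Lemma 2.1, it fails with negligible probability under $\mu$. The abort probability is at most $n$ times this failure probability. If there is no abort, every block is correct.

**Security.** Fix equivalent circuits $f_0,f_1$, and change the blocks from $f_0$ to $f_1$ one at a time. For the step at block $b$, let that block use $f_\theta$ for a uniform bit $\theta$.

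The pair $(c,b+o)$ has law $\mu$. By Lemma 2.1, applied with the key pair fixed, we may replace it by a pair with law $\nu$. Block $b$ now uses the genuine sample $(\widehat\Psi^*,ct^*)$. Its coins $\omega^*$ are known to the experiment, which can compute the labels without decrypting $ct^*$.

If another entry contains $ct^*$, it either repeats the genuine sample or is invalid. In both cases the experiment can abort without decrypting. All remaining decryptions form a single batch of ciphertexts different from $ct^*$. We may therefore replace $ct^*$ by an encryption of zeros.

The coins $\omega^*$ now enter only through $\widehat\Psi^*$ and the labels for $(f_\theta,b)$. These can be simulated from $\Psi(f_\theta,b)$, which does not depend on $\theta$. Each of the $n$ steps thus has negligible advantage. Lemma A.1 completes the proof. ∎

### D.2 Proof of Theorem 4.2

*Proof.* All algorithms run in polynomial time, and $N$ is a constant power of $\lambda$.

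**Length.** Since $n\varepsilon\ge1$, we have $r\le9\lambda n\varepsilon$. Conditions (1) and (4) give $rL\le n$ and $|S|\le n$. The offsets take $O(n\log n)$ bits. For each block,

$$|U_b|=\lambda B^2\kappa^2=BQ/\lambda,\qquad|H_b|=dQ\kappa=BQ/\lambda.$$

The total is $O(N/\lambda)$.

**Correctness.** By adaptive soundness, with overwhelming probability every usable entry has a true statement. Perfect correctness of encryption then gives $\|W_{i,b}-AX_{i,b}\|_\infty\le\Gamma$ for all $i,b$. For large $\lambda$, Lemma A.2 gives

$$\|E_b\|_\infty\le2^{\lambda^{u+1}}\le2^{-\lambda}\Gamma.\tag{9}$$

Thus (6) differs from $\frac q2Y_b$ by at most $(r+1)\Gamma<q/4$ in each entry, and rounding succeeds.

**Reduction to one genuine sample.** Fix equivalent circuits $f_0,f_1$, a distinguisher $\mathcal D$, and a block $b=b(\lambda)$. For $x_i=(c_i,j_i)$, define $F(z,x_1,\dots,x_r)$ as follows.

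1. Set $o_i=j_i-b$, and draw a uniform bit $\theta$.
2. Complete the obfuscation using $f_1$ before block $b$, using $f_\theta$ in block $b$, and using $f_0$ afterwards.
3. Return $+1$ if $\mathcal D$ guesses $\theta$, and $-1$ otherwise.

For independent $x_i\sim\mu_z$, the ciphertexts and offsets have their real distribution. Therefore $|\mathbb EF|$ is the advantage between two consecutive block hybrids. By Lemma 2.2, it suffices to show that $\rho_i$ is negligible for every choice of $i=i(\lambda)$.

Consider the efficient experiment whose output is the product in (3). Let

$$M=(vk^*,W^*,ct^*,\pi^*,\sigma^*),\qquad W^*=AX^*+Z^*,$$

be the genuine message behind $y=(c_i,K^*)$. In the first factor, block $b$ uses position $K^*$ of $c_i$, and no other block uses that position. Below, $\theta,U_b,R_b,E_b,V_b,H_b$ refer to the first factor. We may sample $\theta$ and $U_b$ before $M$, since they are independent of it given $z$.

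We make five changes. Each alters the expected output negligibly.

*Game 1: never decrypt with label $vk^*$.* Set $X_{i,b}=X^*$ directly in the first factor. At every other position carrying $vk^*$, in either factor, use the secret zero.

By strong unforgeability, with overwhelming probability every verifying entry carrying $vk^*$ equals $M$. All lists other than that of $y$ are independent of $M$ given $z$. They contain $M$ with total probability at most $2rn2^{-\lambda}$.

In the list of $y$, the first occurrence of $M$ is at $K^*$, and $M$ verifies with overwhelming probability. That position is then usable, and every other position carrying $vk^*$ is unusable. The modified experiment therefore agrees with the original except with negligible probability.

*Game 2: simulate the proof.* Generate $crs$ and $\pi^*$ with the zero-knowledge simulator. The statement is true. A reduction that chooses $A$, $sk$ and the witness can generate the rest of the experiment from $(crs,\pi^*)$.

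*Game 3: erase the encrypted secret.* Let $ct^*$ encrypt zero. Both factors use $sk$ only to decrypt with labels other than $vk^*$, so CCA security applies.

The secret $X^*$ now enters only through

$$W^*=AX^*+Z^*,\qquad H_b=R_b+X^*+\sum_{i'\ne i}X_{i',b}.$$

*Game 4: remove the homomorphic coins.* Put $X'=X^*+R_b$. This matrix is uniform and independent of $A$, $\theta$, $Z^*$ and the coins of $U_b$. By (5), Game 3 has

$$W^*=AX'-V_b+\tfrac q2Y_b+(Z^*+E_b),\qquad H_b=X'+\sum_{i'\ne i}X_{i',b}.$$

Replace $Z^*+E_b$ by $Z^*$, which is used nowhere else. By (9), the statistical distance is at most

$$BQ\,\|E_b\|_\infty/(2\Gamma+1)\le BQ\,2^{-\lambda}.$$

*Game 5: hide the circuit.* The matrix $V_b$ is computable from $U_b$, and $Y_b$ is the same for $f_0$ and $f_1$. Game 4 therefore makes no further use of the coins of $U_b$. It also needs no trapdoor for $A$. By LWE, we may replace $U_b$ with uniform matrices.

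In Game 5, the bit $\theta$ is independent of the pair consisting of the distinguisher's input and the second factor. The product has expectation zero, so $\rho_i$ is negligible.

Lemma 2.2 now bounds every block step by a negligible function. Sum over the $n$ blocks and apply Lemma A.1. ∎

## E Missing Proofs in Section 5

We use one observation twice. If $C$ is independent of the uniform key $K$, then every attacker satisfies

$$\Pr[\mathcal A(C)=\mathsf{Dec}_K(C)]\le\frac1n+\Pr[\text{entry }K\text{ is repeated in the list of }C].\tag{10}$$

Indeed, if entry $K$ is not repeated, success requires $K$ to be the first position containing the attacker's guess.

### E.1 Proof of Theorem 5.1

*Proof.* To encrypt $m$ under $k$, choose a pseudorandom function $\varphi$ from $[n]$ to the coins of $S$, and puncture its key at $k$. Obfuscate the circuit on $[n]\times[\ell]$ that, on input $(j,t)$, outputs bit $t$ of

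$$\begin{cases}m,&j=k,\\S(\varphi(j)),&j\ne k.\end{cases}$$

Decryption under $k$ reads row $k$, so it is perfectly correct. Pad all circuits in this proof to a common size $\mathrm{poly}(\lambda,|S|,\log n)$, and pad ciphertexts to a common length. For a suitable constant $a$,

$$L\le(n\ell)^{1-\gamma}\,\mathrm{poly}(\lambda,|S|,\log n)\le n^{1-\gamma/2}(\lambda+|S|)^a.$$

In the recovery experiment, pseudorandomness at the punctured point lets us replace $M$ by $S(\varphi(K))$. The circuit is then equivalent to the one that outputs $S(\varphi(j))$ in every row. By obfuscation security, we may obfuscate the latter instead.

The ciphertext is now independent of $K$. By pseudorandomness and admissibility, entry $K$ is repeated with probability at most $n2^{-\lambda}+\mathrm{negl}(\lambda)$. Inequality (10) proves optimality.

With iO, the obfuscation is produced in time $\mathrm{poly}(\lambda,|S|,\log n)$, and decryption evaluates it $\ell$ times. ∎

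### E.2 Proof of Corollary 5.1

*Proof.* Subexponentially secure LWE gives subexponentially secure versions of the primitives in Appendix D.2. Suppose that a distinguisher for our obfuscator has size at most $2^{\lambda^{\alpha'}}$ and advantage at least $2^{-\lambda^{\alpha'}}$, where $\alpha'<1$. Some block step has advantage at least $\beta=2^{-\lambda^{\alpha'}}/n$.

We still have $\beta^22^\lambda>1$, and the attackers built in Appendix B have size $2^{O(\lambda^{\alpha'})}$. For sufficiently small $\alpha'$, the cipher's security covers them. The same proof then gives $\rho_i\ge\beta^2/4$ for some $i$.

The five games bound $|\rho_i|$ by $\mathrm{poly}(\lambda)2^{-\lambda^\alpha}$ for a fixed $\alpha>0$. This is a contradiction when $\alpha'$ is sufficiently small. The correctness error is also subexponentially small, so Lemma A.1 gives subexponentially secure XiO. Apply [LPST16] and Theorem 5.1. ∎

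### E.3 Proof of Corollary 5.2

*Proof.* Choose $pp$ and a pairwise independent hash function $h$ from $[n]$ to the encoding space. Encrypt as

$$c=(pp,\;h,\;\mathsf{encode}(m)\oplus h(k)).$$

Decrypt by removing $h(k)$ and decoding. If the sampled encoding does not decode to $m$, send $m$ in the clear with a flag. This ensures perfect correctness and occurs with negligible probability. The length is $\mathrm{poly}(\lambda,|S|,\log n)$.

In the recovery experiment, regard the target as the decoding of the sampled encoding. Then replace that encoding by a uniform string. Both changes have negligible effect, and the ciphertext becomes independent of $K$.

For each $j\ne K$, entries $j$ and $K$ are now decodings of independent uniform strings. Given $pp$, one such decoding is indistinguishable from a fresh sample of $S$. Admissibility therefore makes their collision probability negligible. A union bound and (10) show that the cipher is optimal. Its length makes it compressing, so Theorem 4.1 applies. ∎
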